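# Bayesian Coresets without Smoothness via Subsampling and Gradient Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian coreset replaces a large dataset by a small weighted subset with nearly the same posterior. A popular construction draws the subset uniformly and then tunes its weights. However, the general guarantees for this construction are asymptotic, and rest either on smoothness and strong concavity or on an alignment condition. We prove a finite-sample guarantee that needs none of these. Take any $N$ concave $L$-Lipschitz log-likelihoods on $\mathbb R^D$ and any positive log-concave prior, and let $\varsigma$ be the largest posterior standard deviation. A uniform subsample of size $O(DNL\varsigma/\varepsilon)$, with closed-form weights, then has forward and reverse KL divergence at most $\varepsilon$ with any prescribed constant probability. This size is of order $\sqrt N$ at the usual posterior scale, and a lower bound shows that it is optimal in the worst case. The guarantee extends to Hölder gradients, where the size decreases with the smoothness. For smooth models with i.i.d. data, we show that any diverging coreset size suffices, without strong concavity.

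## 1 Introduction

Bayesian inference on a large dataset is expensive because each step of a standard sampler evaluates all $N$ log-likelihood terms. Bayesian coresets [2, 3] reduce this cost by keeping $M\ll N$ terms and reweighting them. The simplest effective approach selects the terms uniformly at random and optimizes only the weights [1, 4, 5]. The basic question is how large $M$ must be.

Naik, Rousseau and Campbell [1, Thm. 4.2] gave the first answer beyond finite-dimensional families. They show that $M\gtrsim D\log N$ makes the optimal reverse KL divergence tend to zero. They assume i.i.d. data, and log-likelihoods that are differentiable, strongly concave and locally finite-dimensional to second order. The dimension $D$ may grow only as $o(\log N)$. Campbell [6, Cor. 6.1] obtains an $O_p(1)$ divergence with $M=\operatorname{polylog}N$ and without concavity, assuming that the potentials are subexponential and that a random potential is well aligned with the current residual. Neither result covers even the Laplace location model, where we show that polylogarithmic sizes fail.

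Several neighbouring results address other objects. Random convex hulls match finitely many moments, exactly [7] or approximately [8]. Coresets for regularized Lipschitz losses [9] control the relative error of a loss that is typically of order $N$, which is too coarse for the posterior. Zhao and Tang [10] study subsampling approximations to Gibbs posteriors with nonsmooth losses, working with a joint law of the parameter and the subsample.

In this work, we give a finite-sample theory for uniformly subsampled coresets in log-concave models, smooth or not. Theorem 4.1 holds for a fixed dataset in any dimension, bounds both KL divergences, and applies to explicit weights. For Lipschitz log-likelihoods it needs no condition on curvature, alignment or the origin of the data (Corollary 4.2). Theorem 4.3 gives a matching lower bound, with no logarithmic gap. Theorem 4.4 returns to the setting of [1]. It replaces $D\log N$ by any $M\to\infty$, supplies a rate, and confirms the conjecture made there that strong concavity is unnecessary.

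The key step is to split each log-likelihood into its tangent at the posterior mode and a remainder of constant sign. Carmon, Livni and Yehudayoff [11] use this split to analyze empirical risk minimization. We match the tangents by regression calibration, a device from survey sampling [12, 13]. The remainders have total posterior mean at most $D$, however many there are and however rough. Isoperimetry turns this first-moment bound into the exponential moment bound needed to control the KL divergence.

## 2 Bayesian coresets

Given potentials $f_1,\dots,f_N$ on $\mathbb R^D$, a prior density $\pi_0$ and weights $w\in\mathbb R^N_{\ge0}$, define

$$
\pi(\theta)\propto \exp\Big(\sum_n f_n(\theta)\Big)\pi_0(\theta),\qquad
\pi_w(\theta)\propto \exp\Big(\sum_n w_nf_n(\theta)\Big)\pi_0(\theta).
$$

We assume that $\pi$ is proper, and measure the error by

$$
\mathrm{KL}_\pm(w)=\mathrm{KL}(\pi_w\|\pi)+\mathrm{KL}(\pi\|\pi_w).
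$$

This is taken to be infinite if $\pi_w$ is improper. The first term is the objective studied in [1, 3].

## 3 Construction via subsampling and gradient calibration

### 3.1 Uniform subsampling

Given a uniformly random $M$-subset of $[N]$, let $\mathcal W$ be the set of nonnegative weights supported on it. Let $\mathcal W_N$ consist of those that sum to $N$.

Our algorithm uses independent uniform indices $I_1,\dots,I_M$. For $M\le N$, padding their distinct values with further random indices gives a uniform $M$-subset. A guarantee for the algorithm therefore also bounds $\inf_{\mathcal W_N}\mathrm{KL}_\pm$.

### 3.2 Gradient calibration

Suppose that the $f_n$ and $f_0:=\log\pi_0$ are finite and concave. Let $\hat\theta$ be a mode of $\pi$, and choose supergradients $g_n\in\partial f_n(\hat\theta)$ with $\sum_{n=0}^Ng_n=0$. Let $\bar g,\Gamma$ be the mean and covariance of $g_1,\dots,g_N$. Let $\hat g,\hat\Gamma$ be those of $g_{I_1},\dots,g_{I_M}$. The covariances have divisors $N$ and $M$. For $\lambda\ge0$, set

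$$
v_m=\frac1M\Big[1-(g_{I_m}-\hat g)^T(\hat\Gamma+\lambda I)^{+}(\hat g-\bar g)\Big],\tag{1}
$$

where $+$ denotes the pseudoinverse. These numbers sum to one, and they move the average gradient of the subsample towards $\bar g$. Some correction is essential, since equal weights give an error of order at least $N/M$ in regular models [6, Sec. 4].

### 3.3 Algorithm

**Algorithm 1 (calibrated coreset).**

1. Draw $I_1,\dots,I_M$ independently and uniformly from $[N]$.
2. Compute $v$ from (1). If an entry is negative, reset every $v_m$ to $1/M$.
3. Return $w_n=N\sum_{m:I_m=n}v_m$.

Given the mode and its supergradients, this takes $O(ND+MD^2+D^3)$ operations. It uses no posterior samples.

## 4 Theoretical analysis

We state the upper bound, then the lower bound, and then the result for i.i.d. data. Appendix A discusses the conditions, and Appendix B contains the proofs.

### 4.1 A finite-sample guarantee

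Let $V(\theta)=\log\pi(\hat\theta)-\log\pi(\theta)$. For an accuracy $\varepsilon\in(0,1/2]$, define the high-density region

$$
K=\{V\le T\},\qquad T=C_0\big(D+\log(1/\varepsilon)\big),
$$

where $C_0$ is a universal constant. We use two conditions, with parameters $s\in[1,2]$ and $\beta,\sigma>0$.

- **H1.** The functions $f_0,\dots,f_N$ are finite and concave. For $n\ge1$, all $g\in\partial f_n(\theta)$ and $g'\in\partial f_n(\theta')$ satisfy $\|g-g'\|\le\beta\|\theta-\theta'\|^{s-1}$, where $0^0=1$.
- **H2.** For some Borel set $A\supseteq K$, the measure $\gamma=\pi(\cdot\mid A)$ satisfies
$$\gamma\{\operatorname{dist}(\theta,B)>t\}\le e^{-(t/\sigma)^s}\gamma(B^c)$$
for all $t>0$ and all closed $B$ with $\gamma(B)\ge1/2$.

For $s=1$, H1 allows kinks, and H2 holds automatically with $\sigma$ of the order of the largest posterior standard deviation. For every $s$, H2 holds with $\sigma=2/\sqrt\alpha$ if $V$ is $\alpha$-strongly convex on $K$. Finally, define the maximal leverage

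$$
\mu_\lambda=\max_{1\le n\le N}(g_n-\bar g)^T(\Gamma+\lambda I)^+(g_n-\bar g).
$$

**Theorem 4.1.** *There are universal constants $C_0,C_1$ such that the following holds. Assume H1 and H2, fix $\lambda\ge0$, and put*

$$
M_*=D\left(\frac{N\beta\sigma^s}{\varepsilon}+\mu_\lambda+\frac{\lambda N^2\sigma^2}{\varepsilon}\right).
$$

*(i) If $\delta\in(0,1)$ and $M\ge C_1M_*/\delta$, then the output of Algorithm 1 satisfies $\mathrm{KL}_\pm(w)\le\varepsilon$ with probability at least $1-\delta$.*

*(ii) For every $M\le N$,*

$$
\Pr\Big(\inf_{w\in\mathcal W_N}\mathrm{KL}_\pm(w)>\varepsilon\Big)\le2^{-\lfloor M/\lceil2C_1M_*\rceil\rfloor}.
$$

The only randomness is in the subsample. When $\sigma\asymp N^{-1/2}$, the first term of $M_*$ is of order $D\beta N^{1-s/2}/\varepsilon$. The other two terms are the cost of matching the gradients. For Lipschitz potentials, a suitable $\lambda$ absorbs them into the first.

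**Corollary 4.2.** *Let $f_1,\dots,f_N$ be concave and $L$-Lipschitz, and let $\log\pi_0$ be finite and concave. Let $\varsigma^2$ be the largest eigenvalue of the posterior covariance, and take $\lambda=8C_1DL^2/(\delta M)$. There is a universal constant $C_2$ such that, if*

$$
M\ge C_2\,\frac{DNL\varsigma}{\delta\varepsilon},
$$

*then the output of Algorithm 1 satisfies $\mathrm{KL}_\pm(w)\le\varepsilon$ with probability at least $1-\delta$.*

The corollary uses the recent resolution of the Kannan–Lovász–Simonovits (KLS) conjecture; see [14, 15]. Klartag's earlier bound [16] gives it with an extra factor $\sqrt{\log(2D)}$. None of the three theorems uses either result.

### 4.2 A matching lower bound

No choice of weights can improve the first term of $M_*$ in general.

**Theorem 4.3.** *For each integer $k\ge2$ there is $c_k>0$ with the following property. Let*

$$
s\in[1,2],\quad D\ge k,\quad \lfloor D/k\rfloor^{2-k}\le\varepsilon\le1,\quad \Lambda\ge4D,\quad N\ge D\Lambda/\varepsilon .
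$$

*There is a model satisfying H1 and H2 with $A=\mathbb R^D$, $\sigma=2$, $N\beta\sigma^s\le\Lambda$ and $\mu_0=0$. Its potentials are $\beta$-Lipschitz and its posterior is $\mathcal N(0,I)$. If $M\le c_kD\Lambda/\varepsilon$, then with probability at least $9/10$,*

$$
\inf_{w\in\mathcal W}\min\{\mathrm{KL}(\pi_w\|\pi),\mathrm{KL}(\pi\|\pi_w)\}\ge c_k\varepsilon .
$$

Thus the size $DN\beta\sigma^s/\varepsilon$ is sharp in this range, and so is Corollary 4.2. The case $k=2$ covers constant accuracy in every dimension $D\ge2$. Larger $k$ covers any accuracy that is polynomially small in $D$.

### 4.3 Independent data

In fixed dimension with i.i.d. data, calibrating further statistics gives faster rates. Let $f_n=f(X_n,\cdot)$ be concave. Suppose that near the population maximizer $\theta_0$ it is finite-dimensional, up to a remainder with standard deviation $O(\|\theta-\theta_0\|^\nu)$. The exact conditions B1–B4 are in Appendix A.1. They do not require a log-concave prior.

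**Theorem 4.4.** *Assume B1–B4. If $M\le N$, $M\to\infty$ and $N^{2-\nu}/M\to0$, then*

$$
\inf_{w\in\mathcal W_N}\mathrm{KL}_\pm(w)=O_p\big(N^{2-\nu}/M\big).
$$

The setting of [1, Thm. 4.2] has $\nu=2$, so the error there is $O_p(1/M)$, however slowly $M$ diverges. For the cubic Taylor remainder considered in [1], we obtain $O_p(1/(NM))$ in place of the order $N^{-1/2}$ stated there.

## 5 Examples

### 5.1 Quantile regression and support vector machines

For the check loss or the hinge loss with covariates $x_n$, Corollary 4.2 applies with $L=\max_n\|x_n\|$. If $L=O(\sqrt D)$ and $\varsigma=O(N^{-1/2})$, then $O(D^{3/2}\sqrt N/\varepsilon)$ points suffice. At fixed accuracy this is $o(N)$ whenever $D=o(N^{1/3})$.

### 5.2 Logistic regression

Here H1 holds with $s=2$ and $\beta=\max_n\|x_n\|^2/4$, given a positive log-concave prior. If $V$ is $\alpha N$-strongly convex on $K$, then $\lambda=0$ gives

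$$
M_*=D\Big(\frac{\max_n\|x_n\|^2}{\alpha\varepsilon}+\mu_0\Big).
$$

Suppose instead that the model is well specified, with bounded i.i.d. covariates whose second moment matrix is nonsingular, and that the prior is Cauchy as in [1]. Taylor expansion gives B1–B4 for every $\nu$. Any $M\to\infty$ therefore yields an optimal error of $O_p(N^{-j})$ for every $j$.

### 5.3 Laplace location model

The $\sqrt N$ threshold already appears in a fixed, well-specified model.

**Proposition 5.1.** *Let $f_n(\theta)=-|X_n-\theta|$, with $X_n$ i.i.d. standard Laplace and $\pi_0=\mathcal N(0,1)$. If $M/\sqrt N\to\infty$, then $\inf_{\mathcal W_N}\mathrm{KL}_\pm=O_p(\sqrt N/M)$. If $M/\sqrt N\to0$, then the infimum over $\mathcal W$ of either KL divergence tends to infinity in probability.*

## 6 Conclusion

A uniform subsample, reweighted by one ridge regression, approximates a log-concave posterior with Lipschitz potentials at a size that is optimal for uniform subsampling in the worst case. Smoothness lowers this size but is not needed for compression. Our analysis does not cover the nonconcave models allowed in [6], or the quasi-Newton iteration of [1]. It also leaves open whether the leverage term of Theorem 4.1 is sharp for $s>1$.

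## A Theoretical analysis

### A.1 Full conditions for Theorem 4.4

The parameter space is a fixed convex set $\Theta\subseteq\mathbb R^D$, containing a ball $U$ of radius $\epsilon_0$ about $\theta_0$. The $X_n$ are i.i.d. copies of $X$, and all functions below are measurable. Write $\Delta(x,\theta)=f(x,\theta)-f(x,\theta_0)$. There are constants $L_0,L_1>0$ and $\nu>1$ such that:

- **B1.** The function $f(x,\cdot)$ is concave for every $x$.
- **B2.** On $U$, we have $L_0\|\theta-\theta_0\|^2\le-\mathbb E\Delta(X,\theta)\le L_1\|\theta-\theta_0\|^2$ and $\operatorname{Var}\Delta(X,\theta)\le L_1\|\theta-\theta_0\|^2$.
- **B3.** On $U$, we have $\Delta(x,\theta)=z(x)^Te(\theta)+f^{(2)}(x,\theta)$, where $z,e$ take values in some $\mathbb R^d$ and $\operatorname{Var}f^{(2)}(X,\theta)\le L_1\|\theta-\theta_0\|^{2\nu}$.
- **B4.** The prior density is bounded, is bounded away from zero on $U$, and satisfies $\int e^{-\|\theta-\theta_0\|}\operatorname{Var}\Delta(X,\theta)\,\pi_0(\theta)\,d\theta<\infty$.

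Assumptions A1–A4 of [1] imply these with $\nu=2$, except for the integral in B4. The proof in [1] also needs that integral to be finite, without the factor $e^{-\|\theta-\theta_0\|}$, since it appears in the final bound.

### A.2 Discussion on condition H2

*The case $s=1$.* Let $\sigma$ be the Cheeger constant of $\pi$. This is the least number such that every set $B$ has boundary measure at least $\min\{\pi(B),\pi(B^c)\}/\sigma$. Integrating this inequality along the enlargements of $B$ gives H2 with $A=\mathbb R^D$.

For log-concave measures, $\sigma^2$ is within universal factors of the Poincaré constant [16, Eq. (1.4)]. The KLS theorem [14, Thm. 1.1] bounds the latter by $C\varsigma^2$, so $\sigma\le C\varsigma$. The bound in [16, Thm. 1.2] gives $\sigma\le C\sqrt{\log(2D)}\,\varsigma$.

*General $s$.* Suppose $A$ is convex and $V$ is $\alpha$-strongly convex on $A$. Then $\gamma$ is an $\alpha^{-1/2}$-Lipschitz image of the standard Gaussian [17]. Let $\bar\Phi$ be the Gaussian tail function, and write $\gamma(B^c)=\bar\Phi(a)$ with $a\ge0$. Gaussian isoperimetry bounds the left side of H2 by $\bar\Phi(a+y)$, where $y=\sqrt\alpha\,t$. The Gaussian hazard rate at $x\ge0$ is at least $\max(1/2,x)$, so

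$$
\bar\Phi(a+y)\le e^{-\max(y/2,\,y^2/2)}\bar\Phi(a)\le e^{-(y/2)^s}\bar\Phi(a).
$$

This is H2 with $\sigma=2/\sqrt\alpha$.

## B Proofs

For an array $(h_n)_{n=1}^N$, write

$$
Ph=\frac1N\sum_{n=1}^Nh_n,\qquad P_Mh=\frac1M\sum_mh_{I_m},\qquad P_vh=\sum_mv_mh_{I_m}.
$$

Let $\Psi(x)=\cosh x-1$. We use the elementary inequalities

$$
0\le(e^x-1)x\le\min\{\Psi(2x),\ x^2\max(1,e^x)\}.\tag{2}
$$

The bound by $\Psi(2x)=2\sinh^2x$ follows from $|e^x-1|\le2\sinh|x|$ and $|x|\le\sinh|x|$.

### B.1 Auxiliary lemmas

**Lemma B.1.** *If $\pi_w\propto e^r\pi$ and $Q:=\int(e^r-1)r\,d\pi\le1/3$, then $\mathrm{KL}_\pm(w)\le2Q$.*

*Proof.* Since $Q$ is finite, $r$, $e^r$ and $re^r$ are integrable. With $z=\int e^r\,d\pi$,

$$
Q=z\,\mathrm{KL}(\pi_w\|\pi)+\mathrm{KL}(\pi\|\pi_w)+(z-1)\log z .
$$

All three terms are nonnegative, and $(z-1)\log z\le1/3$ forces $z\ge1/2$. ∎

The next lemma follows an argument of Pinelis [18].

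**Lemma B.2.** *If $Y_m$ are independent centred random vectors with $\|Y_m\|\le1$, then $\mathbb E\cosh\|\sum_mY_m\|\le\exp(2\sum_m\mathbb E\|Y_m\|^2)$.*

*Proof.* The Hessian of $x\mapsto\cosh\|x\|$ is at most $\cosh\|x\|\cdot I$. Taylor's theorem gives $\mathbb E\cosh\|x+Y_m\|\le(1+\frac e2\mathbb E\|Y_m\|^2)\cosh\|x\|$. Now iterate over $m$. ∎

**Lemma B.3.** *Let $F_n\ge0$ be $1$-Lipschitz on $\mathbb R^D$ with $F_n(0)=0$. Let $s\in[1,2]$ and $\rho,x>0$. With probability at least $1-2e^{-x}$, every $\theta$ with $\|\theta\|\le\rho$ satisfies*

$$
PF(\theta)^s\le64\,P_MF(\theta)^s+\frac{8\rho^s(x+8D)}M,
$$

*and also the same inequality with $P$ and $P_M$ exchanged.*

*Proof.* For $j\ge1$, put $\rho_j=2^{-j}\rho$ and $z_j=x+4Dj$. Take a $\rho_j/4$-net of the ball, of size at most $(1+8\cdot2^j)^D\le e^{3Dj}$.

A binomial variable $S$ with mean $Mp$ has $\mathbb Ee^{-S}\le e^{-Mp/2}$ and $\mathbb Ee^S\le e^{2Mp}$. So $Mp/2-z_j\le S\le2Mp+z_j$, except with probability $2e^{-z_j}$. Apply this to the number of sampled indices in $\{n:F_n(y)\ge3\rho_j/4\}$, for every $j$ and every net point $y$. The total failure probability is at most $2e^{-x}\sum_je^{-Dj}\le2e^{-x}$.

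On the remaining event, comparing $\theta$ with its nearest net point gives

$$
P\{F(\theta)\ge\rho_j\}\le2P_M\{F(\theta)\ge\rho_j/2\}+2z_j/M,
$$

and likewise with $P$ and $P_M$ exchanged. For $a\in[0,\rho]$,

$$
a^s\le4\sum_j\rho_j^s\mathbf 1\{a\ge\rho_j\},\qquad \sum_j\rho_j^s\mathbf 1\{a\ge\rho_j/2\}\le8a^s .
$$

Multiply the comparison by $4\rho_j^s$ and sum over $j$, using $\sum_j\rho_j^sz_j\le\rho^s(x+8D)$. ∎

### B.2 Proof of Theorem 4.1

*Roadmap.*

1. We subtract the tangents at the mode, and bound the remainders and the size of $K$.
2. We show that the weights are nearly uniform and nearly match the tangents.
3. We use H2 to bound an exponential moment of the sampling variance of the remainders.
4. We deduce a bound on the integral $Q$ of Lemma B.1 over $K$.
5. We use convexity and Lemma B.3 to bound the integral over $K^c$.

*Proof.* Translate so that $\hat\theta=0$. Below, $C$ denotes universal constants that do not depend on $C_0$ or $C_1$. We first take $C_0$ large, and then take $C_1$ so large that $\eta=2C_0^2/C_1$ is small.

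Put $\mu=\mu_\lambda$ and $\kappa=N\beta\sigma^s/M$. Since $\varepsilon(1+\log(1/\varepsilon))^2\le2$, the hypothesis of (i) gives

$$
\kappa D\le\eta\delta\varepsilon,\qquad \frac{\lambda N^2\sigma^2D}M\le\eta\delta\varepsilon,\qquad\frac{\mu D}M\le\eta\delta,\qquad\kappa T\le\frac{\kappa T^2}D\le\eta.\tag{3}
$$

By H2, every $1$-Lipschitz function $F$ with $\gamma$-median $\bar F$ satisfies

$$
\gamma\{|F-\bar F|\ge\sigma t\}\le e^{-t^s},\qquad t\ge0.\tag{4}
$$

**Step 1: the remainders.** For $0\le n\le N$, let $\varphi_n(\theta)=f_n(0)+g_n^T\theta-f_n(\theta)$. These functions are convex and nonnegative, and they sum to $V$. For $n\ge1$, H1 gives $\varphi_n(\theta)\le\beta\|\theta\|^s$.

We claim that $F_n=\frac12(\varphi_n/\beta)^{1/s}$ is $1$-Lipschitz for $n\ge1$. Let $\varphi_n(\theta)>0$ and $0\ne p\in\partial\varphi_n(\theta)$. By H1,

$$
0\le\varphi_n(\theta-tp/\|p\|)\le\varphi_n(\theta)-t\|p\|+\beta t^s .
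$$

Taking $t=(\varphi_n(\theta)/\beta)^{1/s}$ gives $\|p\|\le2\beta^{1/s}\varphi_n(\theta)^{1-1/s}$. The claim follows from the chain rule on $\{\varphi_n>0\}$ and continuity.

Next we recall the standard bound $\mathbb E_\pi V\le D$ (cf. [19]). For $0<t<1$, convexity gives $V(t\theta)\le tV(\theta)$, so $\mathbb E_\pi e^{(1-t)V}\le t^{-D}$. Apply Jensen's inequality and let $t\to1$. Since $T\ge4D$, it follows that $\pi(K)\ge3/4$ and

$$
\sum_{n\ge1}\mathbb E_\gamma\varphi_n\le\mathbb E_\gamma V\le2D.\tag{5}
$$

The set $K$ is a convex body with $0$ in its interior. Let $\theta,\theta'\in K$ realize its diameter $d_K$. The sets $(3\theta+K)/4$ and $(3\theta'+K)/4$ lie in $K$, so each has $\gamma$-measure at least $e^{-T}4^{-D}\pi(K)\ge e^{-2T}$. Their projections on the direction $\theta-\theta'$ are at least $d_K/2$ apart. One projection is therefore at least $d_K/4$ from the median in that direction, and (4) gives $d_K\le R:=4\sigma(2T)^{1/s}$. Thus

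$$
K\subseteq\{\|\theta\|\le R\},\qquad R\le8\sigma T,\qquad N\beta R^s/M\le32\kappa T.\tag{6}
$$

For $n\ge1$, let $\bar F_n$ be a $\gamma$-median of $F_n$. Then $\bar\varphi_n=\beta(2\bar F_n)^s$ is a median of $\varphi_n$. Markov's inequality, (5) and $\gamma(K)>1/2$ give

$$
\bar\varphi_n\le2\mathbb E_\gamma\varphi_n,\qquad\sum_{n\ge1}\bar\varphi_n\le4D,\qquad\bar\varphi_n\le\beta R^s.\tag{7}
$$

From now on, sums over $n$ run from $1$ to $N$.

**Step 2: the weights.** We work on the range of $\Gamma$, which contains every $g_n-\bar g$. If $\Gamma=0$, all vectors defined in this step are zero. Set

$$
a_n=(\Gamma+\lambda I)^{-1/2}(g_n-\bar g),\quad\Omega=P[aa^T],\quad\xi=P_Ma,\quad E=P_M[aa^T]-\Omega .
$$

Then $Pa=0$, $\Omega\preceq I$, $\|a_n\|^2\le\mu$ and $P\|a\|^4\le\mu D$. Expanding the sums gives

$$
\mathbb E\|\xi\|^2\le D/M,\qquad\mathbb E\|E\|_F^2\le\mu D/M,\qquad\mathbb E\|\xi\|^4\le3\mu D/M^2 .
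$$

We also need $\mathbb E\|E\xi\|^2\le9\mu D/M^2$. To see this, write $M^2E\xi=\sum_{m,l}B_ma_{I_l}$ with $B_m=a_{I_m}a_{I_m}^T-\Omega$, and split the sum into three parts.

- The terms with $m<l$ are orthogonal, and each has second moment at most $\mathbb E\|B_m\|_F^2\le\mu D$. Their sum has second moment at most $M^2\mu D/2$.
- The same holds for $m>l$.
- The diagonal sum has mean $MP[\|a\|^2a]$, whose squared norm is at most $M^2\mu D$ because $\Omega\preceq I$. Since $\|B_m\|_{\rm op}\le\mu\le M$, its variance is at most $M\mu^2D\le M^2\mu D$.

The second moment of the total is at most three times the sum of these bounds, which proves the claim.

By Markov's inequality and (3), with probability at least $1-\delta/4$,

$$
\mu\|\xi\|^2+\|E\|_F^2+M\|\xi\|^4+M\|E\xi\|^2\le\frac1{100},\qquad\|\xi\|^2\le\frac{8D}{\delta M}.\tag{8}
$$

On this event $\|E-\xi\xi^T\|_{\rm op}\le1/5$. With $u=(I+E-\xi\xi^T)^{-1}\xi$, formula (1) reads $Mv_m=1-u^T(a_{I_m}-\xi)$. Moreover,

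$$
\|u\|\le\tfrac54\|\xi\|,\qquad\sqrt\mu\,\|u\|\le\tfrac18,\qquad\|u-\xi\|\le\tfrac54\big(\|E\xi\|+\|\xi\|^3\big)\le M^{-1/2}.\tag{9}
$$

In particular $1/2\le Mv_m\le3/2$, so the algorithm does not reset the weights.

The gradient mismatch is

$$
b:=N(P_v-P)g=N\lambda(\hat\Gamma+\lambda I)^{-1}(\hat g-\bar g)=N\lambda(\Gamma+\lambda I)^{-1/2}u .
$$

By (3), (8) and (9),

$$
\sigma^2\|b\|^2\le\lambda N^2\sigma^2\|u\|^2\le16\eta\varepsilon.\tag{10}
$$

Let $\psi_n=\varphi_n-\bar\varphi_n$, and let $\bar b$ be a $\gamma$-median of $b^T\theta$. Then $\pi_w\propto e^r\pi$, where

$$
r(\theta)=b^T\theta-\bar b-N(P_v-P)\psi(\theta).
$$

**Step 3: the sampling variance.** Define $q(\theta)=\frac NM\sum_n\psi_n(\theta)^2$. We show that

$$
\int_K(e^{288q}-1)\,d\gamma\le C\kappa D.\tag{11}
$$

Put $\alpha_n=\max(\varphi_n,\bar\varphi_n)$ and $y_n=|F_n-\bar F_n|/\sigma$. For $x,t\ge0$,

$$
|x^s-t^s|^2\le4\max(x,t)^{2s-2}|x-t|^2\le4\max(x,t)^s|x-t|^s .
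$$

Hence $q\le16\kappa\sum_n\alpha_ny_n^s$. On $K$ we have $\sum_n\alpha_n\le T+4D\le2T$.

The function $e^x-1$ is convex and vanishes at $0$. Apply Jensen's inequality with the weights $\alpha_n/(2T)$, whose sum is at most one. Then use convexity again, together with $9216\kappa T\le1/4$. On $K$ this gives

$$
e^{288q}-1\le\sum_n\frac{\alpha_n}{2T}\big(e^{9216\kappa Ty_n^s}-1\big)\le C\kappa\sum_n\alpha_ne^{y_n^s/4}.
$$

By (5), it now suffices to prove $\mathbb E_\gamma[\alpha_ne^{y_n^s/4}]\le C\,\mathbb E_\gamma\varphi_n$.

Let $X=(F_n-\bar F_n)_+/\sigma$ and $\beta'=\beta(2\sigma)^s$. Then

$$
\alpha_ne^{y_n^s/4}\le2\bar\varphi_ne^{y_n^s/4}+2\beta'X^se^{X^s/4},\qquad\beta'X^s\le\varphi_n .
$$

The first term has expectation at most $C\,\mathbb E_\gamma\varphi_n$, by (4) and (7). For the second, H2 with $B=\{X\le1\}$ gives

$$
\gamma\{X>1+t\}\le e^{-t^s}\gamma\{X>1\}\le e^{-t^s}\,\mathbb E_\gamma X^s .
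$$

Split the expectation at $X=1$ and integrate this tail bound, using $(1+t)^s\le2+2t^s$. We obtain $\mathbb E_\gamma[X^se^{X^s/4}]\le C\,\mathbb E_\gamma X^s$. This proves (11).

**Step 4: the integral over $K$.** Fix $\theta\in K$ and let $h_n=\psi_n(\theta)-P\psi(\theta)$. On the event (8),

$$
(P_v-P)\psi=(1+u^T\xi)P_Mh-u^T(P_M-P)[ah]-\xi^TP[ah]-(u-\xi)^TP[ah].
$$

Since $\Omega\preceq I$, we have $\|P[ah]\|^2\le Ph^2\le Mq/N^2$. Define, on the whole probability space,

$$
S_1=NP_Mh,\qquad S_2=N\mu^{-1/2}(P_M-P)[ah],\qquad S_3=N\xi^TP[ah],
$$

with $S_2=0$ if $\mu=0$. On the event (8), the bounds (9) give

$$
|r|\le|b^T\theta-\bar b|+2|S_1|+\|S_2\|+|S_3|+\sqrt q .
$$

Therefore, by (2),

$$
(e^r-1)r\le\Psi\big(12|b^T\theta-\bar b|\big)+\Psi(12\sqrt q)+\sum_{j=1}^3\Psi(12\|S_j\|).\tag{12}
$$

Each $S_j$ is a sum of $M$ independent centred terms with total variance at most $q$. We check that these terms are small. Since $|\psi_n(\theta)|\le\beta R^s$, (6) bounds the terms of $S_1$ and $S_2$ by $128\kappa T\le128\eta$. Also

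$$
q\le32\kappa T\sum_n|\psi_n|\le64\kappa T^2\le64\eta D,
$$

so the terms of $S_3$ are at most $\sqrt{\mu q/M}\le8\eta$. Lemma B.2 now gives $\mathbb E\Psi(12\|S_j\|)\le e^{288q}-1$. We also have $\Psi(12\sqrt q)\le e^{288q}-1$.

By (4) and (10), the first term of (12) has $\gamma$-integral at most $C\sigma^2\|b\|^2\le C\eta\varepsilon$. For the other terms, apply Fubini's theorem, (11), (3) and Markov's inequality. Since $\pi\le\gamma$ on $K$, outside a further event of probability $\delta/4$ we obtain

$$
\int_K(e^r-1)r\,d\pi\le C\eta\varepsilon\le\varepsilon/4.\tag{13}
$$

**Step 5: the integral over $K^c$.** Let $W(\theta)=\varphi_0(\theta)+NP_v\varphi(\theta)-b^T\theta$. Then $W$ is convex, $W(0)=0$, and $r=V-W+r(0)$.

We first bound $r(0)=-\bar b+N(P_v-P)\bar\varphi$. By (3), (6) and (7), $NP_M\bar\varphi$ has mean at most $4D$ and variance at most $128\kappa TD\le128\eta\delta T$. It is therefore at most $4D+\sqrt T$, except with probability $\delta/4$. Since $\gamma(K)>1/2$, we also have $|\bar b|\le\|b\|R\le32\sqrt\eta\,T$. Hence

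$$
|r(0)|\le32\sqrt\eta\,T+6D+2\sqrt T\le T/512.\tag{14}
$$

Apply Lemma B.3 with $\rho=2^iR$ and $x=i+\log(16/\delta)$, for all integers $i\ge0$. The total failure probability is at most $\delta/4$.

Let $\tau=\tau(\theta)=\inf\{t>0:\theta\in tK\}$. When $\tau\ge1$, use $i=\lceil\log_2\tau\rceil$, for which $i\le\tau$ and $\|\theta\|\le\rho\le2\tau R$. Each of $NP\varphi(\theta)$ and $NP_M\varphi(\theta)$ is then at most $64$ times the other, plus

$$
C\kappa T\tau^2\big(\tau+\log(16/\delta)+8D\big)\le C\eta T\tau^3 .
$$

Recall that $V=\varphi_0+NP\varphi$ with $\varphi_0\ge0$, that $1/2\le Mv_m\le3/2$, and that $|b^T\theta|\le32\sqrt\eta\,T\tau$. For $\tau\ge1$ it follows that

$$
V\le128W+T\tau^3/2,\qquad W\le128V+T\tau^3/2.\tag{15}
$$

On $\partial K$ we have $\tau=1$ and $V=T$, so (15) gives $W\ge T/256$ there. Convexity along rays from $0$ then gives

$$
Y:=\min(V,W)\ge T\tau/256\qquad\text{on }K^c .
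$$

By (14) and (15), on $K^c$ we have $|r(0)|\le Y/2$ and $|r|\le CY^3$. With $c=1/2048$,

$$
(e^r-1)r\,e^{-V}\le|r|\,e^{-Y+|r(0)|}\le Ce^{-Y/4}\le Ce^{-cT}e^{-cT\tau}.
$$

Now $\int e^{-cT\tau}d\theta=D!\,(cT)^{-D}\operatorname{vol}K$. Since $V\le D$ on $(D/T)K$, we also have $\int e^{-V}d\theta\ge e^{-D}(D/T)^D\operatorname{vol}K$. For $C_0$ large, therefore,

$$
\int_{K^c}(e^r-1)r\,d\pi\le Ce^{-cT}(e/c)^D\le\varepsilon/4 .
$$

We have discarded four events, each of probability at most $\delta/4$. Outside them, (13) and the last display give $Q\le\varepsilon/2$. Lemma B.1 proves (i).

For (ii), couple the random subset with $M$ independent draws, as in Section 3.1. Split the draws into blocks of size $\lceil2C_1M_*\rceil$. By (i) with $\delta=1/2$, each block independently yields weights in $\mathcal W_N$ with error at most $\varepsilon$, with probability at least $1/2$. ∎

### B.3 Proof of Corollary 4.2

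Take $s=1$ and $\beta=2L$. By Appendix A.2, H2 holds with $\sigma\le C\varsigma$. Choose $C_2$ so that $M\ge8C_1DNL\sigma/(\delta\varepsilon)$. Since $\mu_\lambda\le4L^2/\lambda$, the three terms of $C_1M_*/\delta$ are at most $M/4$, $M/2$ and $M/8$. Theorem 4.1(i) applies. ∎

### B.4 Proof of Theorem 4.3

*Roadmap.*

1. We build many types of potentials, each carrying a different product of coordinate signs.
2. We show that the subsample misses half of the types.
3. We show that no weighting of the other types can replace them.

*Proof.* **Step 1: the model.** Let $p=\lfloor D/k\rfloor$ and $J=\lceil p/\varepsilon\rceil$, so that $J\le p^{k-1}$ and $J\le2p/\varepsilon$. Take $k$ disjoint blocks of $p$ coordinates. Identify the $k$-sets having one coordinate in each block with $\mathbb Z_p^k$. Diagonal shifts partition these sets into $p^{k-1}$ orbits, each consisting of $p$ disjoint sets. Let $\mathcal S$ be the union of $J$ orbits. Then $|\mathcal S|=pJ$, and each coordinate lies in at most $J$ members of $\mathcal S$.

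Let $\chi(x)=x^2/2$ for $|x|\le1$, and $\chi(x)=|x|-1/2$ otherwise. Fix a nonzero odd smooth function $\zeta$ supported in $(-1,1)$. Scale it, depending only on $k$, so that $\prod_{i=1}^k\zeta(x_i)$, its gradient and its Hessian all have norm at most $1$. For $S\in\mathcal S$, define

$$
h_S(\theta)=\frac1{4k}\Big(\sum_{i\in S}\chi(\theta_i)+\prod_{i\in S}\zeta(\theta_i)\Big).
$$

On the support of the product, the sum has Hessian $I_S$, the projection on the coordinates in $S$. Thus $h_S$ is $C^1$ with Lipschitz gradient, and $0\preceq\nabla^2h_S\preceq I_S/(2k)$ almost everywhere. Also $\|\nabla h_S\|\le1/2$, $h_S(0)=0$ and $\nabla h_S(0)=0$. In particular,

$$
\|\nabla h_S(\theta)-\nabla h_S(\theta')\|\le\min(1,\|\theta-\theta'\|)\le\|\theta-\theta'\|^{s-1}.
$$

Put $n_0=\lceil4N/(J\Lambda)\rceil$ and $\beta=1/(Jn_0)$. For each $S$, let $n_0$ of the potentials equal $-\beta h_S$. Let all remaining potentials be zero. There is room for this, because

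$$
pJn_0\le2p^2/\varepsilon+4pN/\Lambda\le N .
$$

Take $\pi_0\propto\exp(-\|\theta\|^2/2+J^{-1}\sum_Sh_S)$. This prior is strongly log-concave, since $J^{-1}\sum_S\nabla^2h_S\preceq I/(2k)$. The posterior is $\mathcal N(0,I)$, so H2 holds with $\sigma=2$, and $N\beta\sigma^s\le\Lambda$. All gradients vanish at the mode, so $\mu_0=0$.

**Step 2: missed types.** A given type $S$ appears in the subsample with probability at most

$$
\frac{Mn_0}N\le\frac MN+\frac{4M}{J\Lambda}\le c_k(1+8k)\le\frac1{20},
$$

provided $c_k$ is small. By Markov's inequality, with probability at least $9/10$ the set $\mathcal S'$ of missed types has size at least $pJ/2$. Fix such a subsample and any $w\in\mathcal W$.

**Step 3: the divergence.** We have $r:=\log(\pi_w/\pi)=\text{const}+\sum_Sd_Sh_S$, where $d_S=1/J$ for $S\in\mathcal S'$.

Under $\pi$, condition on $|\theta_1|,\dots,|\theta_D|$. Since $\chi$ is even and $\zeta$ is odd, $r$ becomes a polynomial of degree at most $k$ in independent uniform signs. Distinct sets $S$ give orthogonal monomials. The conditional second moment of $r$ is therefore at least

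$$
G=\frac1{(4kJ)^2}\sum_{S\in\mathcal S'}\prod_{i\in S}\zeta(\theta_i)^2 .
$$

Note that $G\le p/J\le1$.

Bonami's lemma [20, Ch. 9] states that such a polynomial satisfies $\mathbb Er^4\le9^k(\mathbb Er^2)^2$. By the Paley–Zygmund inequality, $r^2\ge G/2$ with conditional probability at least $9^{-k}/4$.

Both KL divergences dominate $\int(\sqrt{\pi_w}-\sqrt\pi)^2$, and

$$
\int(\sqrt{\pi_w}-\sqrt\pi)^2=\mathbb E_\pi(e^{r/2}-1)^2\ge\frac19\mathbb E_\pi\min(1,r^2)\ge\frac{9^{-k}}{72}\mathbb E_\pi G\ge c_k'\frac pJ\ge\frac{c_k'}2\varepsilon .
$$

Here $c_k'>0$ depends only on $k$. Decreasing $c_k$ if necessary completes the proof. ∎

### B.5 Proof of Theorem 4.4

*Roadmap.*

1. We calibrate $z$ exactly and bound the remaining error in mean square.
2. We use convexity to give both posteriors an exponential envelope.
3. We integrate the error against this envelope.

*Proof.* **Step 1: the weights.** By exchangeability, take the subsample to be $I_m=m$. We may assume that the components of $e$ are linearly independent on $U$. Then $z$ is a linear function of finitely many values of $\Delta-f^{(2)}$, so it is square integrable. Centring $z$ changes $f^{(2)}$ only by a deterministic function. After also discarding directions of zero variance and changing basis, we may assume $\mathbb Ez=0$ and $\operatorname{Cov}z=I$.

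Use (1) with $z_n=z(X_n)$ in place of $g_n$, and $\lambda=0$. Then $\hat\Gamma\to I$ in probability, and $u:=\hat\Gamma^{+}(P_M-P)z=O_p(M^{-1/2})$. Square integrability gives $\max_{m\le M}\|z_m\|=o_p(\sqrt M)$. With probability tending to one, therefore, $1/2\le Mv_m\le3/2$ and $P_vz=Pz$. We work on this event.

Write $\theta=\theta_0+h/\sqrt N$. In this proof, set

$$
V(h)=-NP\Delta,\qquad W(h)=-NP_v\Delta,\qquad r=V-W .
$$

Then $V$ and $W$ are convex and vanish at $0$, and $\pi_w\propto e^r\pi$.

For $\theta\in U$ we have $r=N(P_v-P)\tilde f$, where $\tilde f=f^{(2)}-\mathbb Ef^{(2)}$. By Cauchy–Schwarz,

$$
r^2\le2(1+Mu^T\hat\Gamma u)\,G(h),\qquad G(h)=N^2\Big[\big((P_M-P)\tilde f\big)^2+\frac{P_M\tilde f^2}M\Big].\tag{16}
$$

The prefactor is $O_p(1)$ and does not depend on $h$. By B3, $\mathbb EG(h)\le2L_1\|h\|^{2\nu}N^{2-\nu}/M$. In particular, $r(h)=o_p(1)$ for each $h$.

**Step 2: the envelope.** We use a form of the convexity lemma [21]. If two sequences of random convex functions are pointwise $O_p(1)$, and their difference is pointwise $o_p(1)$, then both statements hold uniformly on balls. Indeed, the values at the centre and vertices of a cube bound a convex function on that cube, and hence bound its Lipschitz constant on a smaller cube. A finite net then gives uniformity.

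Let $\ell\to\infty$ with $\ell=o(\sqrt N)$. By B2, $V(\ell h)/\ell^2$ has mean between $L_0\|h\|^2$ and $L_1\|h\|^2$, and its variance tends to zero. Apply the convexity lemma to this function and its mean. With probability tending to one, $V\ge2\ell$ on the sphere $\|h\|=\ell$.

This holds for every such sequence $\ell$. By a diagonal argument, for each $\delta>0$ there is a fixed $\ell$ for which it holds with probability at least $1-\delta$ for all large $N$. On the ball of that radius, the convexity lemma gives $\sup|V|=O_p(1)$ and $\sup|V-W|=o_p(1)$. Extending along rays by convexity, and using B4, we obtain

$$
\min(V,W)\ge\|h\|-O_p(1)\ \text{ for all }h,\qquad\Big(\int e^{-V}\pi_0(\theta)\,dh\Big)^{-1}=O_p(1).\tag{17}
$$

**Step 3: integration.** By (2) and (17),

$$
Q=\int(e^r-1)r\,d\pi\le O_p(1)\int r^2e^{-\|h\|}\pi_0(\theta)\,dh .
$$

By (16) and Fubini's theorem, the part with $\theta\in U$ is $O_p(N^{2-\nu}/M)$.

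Outside $U$, use $r^2\le N^2(3P_M+2P)(\Delta-\mathbb E\Delta)^2$. The integral of this bound has expectation at most

$$
5N^{2+D/2}e^{-(\sqrt N-1)\epsilon_0}\int e^{-\|\theta-\theta_0\|}\operatorname{Var}\Delta(X,\theta)\,\pi_0(\theta)\,d\theta .
$$

This decays faster than any power of $N$. Lemma B.1 completes the proof. ∎

### B.6 Proof of Proposition 5.1

Here $\theta_0=0$ and $\mathbb E\Delta=1-|\theta|-e^{-|\theta|}$. Also $|\Delta|\le|\theta|$, and

$$
\Delta(x,\theta)=\operatorname{sign}(x)\,\theta+f^{(2)}(x,\theta),\qquad|f^{(2)}(x,\theta)|\le2|\theta|\,\mathbf 1\{|x|\le|\theta|\}.
$$

Thus B1–B4 hold with $\nu=3/2$, and Theorem 4.4 gives the upper bound.

Now let $M=o(\sqrt N)$. Choose $\ell\to\infty$ with $\ell M=o(\sqrt N)$, and put $h=\sqrt N\theta$. With probability tending to one, no sampled observation lies in $[-\ell/\sqrt N,\ell/\sqrt N]$. On that interval every weighted log-likelihood is then affine, and hence monotone. The prior density varies there by a factor of at most $2$.

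Compare $\{|h|\le\sqrt\ell\}$ with whichever of $[\sqrt\ell,\ell]$ and $[-\ell,-\sqrt\ell]$ has the larger likelihood. This gives

$$
\sup_{w\in\mathcal W}\pi_w\{|h|\le\sqrt\ell\}\le\frac4{\sqrt\ell-1}\to0 .
$$

The statements about $V$ in (17) do not involve the coreset, and they give $\pi\{|h|\le\sqrt\ell\}\to1$ in probability. Applying the data-processing inequality to this event shows that both KL divergences tend to infinity, uniformly in $w$. ∎
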